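\documentclass[12pt]{llncs}

\usepackage{times}
\usepackage{mathtools}
\usepackage{amssymb}

\newcommand{\APA}{\textsf{APA}}
\newcommand{\Rp}{R_{\mathbf{p}}}
\newcommand{\qinit}{q_{\mathbf{0}}}
\newcommand{\qend}{q_{\mathbf{f}}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\pve}{\mathsf{pos}}
\newcommand{\nve}{\mathsf{neg}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\halt}{\mathsf{halt}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\seed}{\mathsf{seed}}
\newcommand{\fresh}{\mathsf{new}}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}
\title{Turing-Completeness of Abstract Persuasion Argumentation
with Two Visible Arguments or Logarithmically Many Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Abstract Persuasion Argumentation (\APA) can reproduce every computation of a
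two-counter Minsky machine, but the known encoding also has runs that match no
computation. We give two finitely presented, attack-free encodings that can
reach a final state iff the machine halts. One follows a two-counter machine
step by step with two visible arguments. The other accepts
non-deterministically in $O(\log N)$ transitions whenever the machine can halt
with counters bounded by $N$. Among frameworks definable in the monadic
second-order logic of $(\Nat,<)$, both bounds are optimal in the worst case,
and $O(f(\ell))$ transitions on $\ell$-bit inputs capture exactly
$\NSPACE(f)$, for space-constructible $f(\ell)\geq\ell$.
\end{abstract}

\section{Introduction}
In Abstract Persuasion Argumentation (\APA) \cite{ArisakaSatoh18}, a Dung
framework \cite{Dung95} changes over time: visible arguments induce further
arguments, or convert one argument into another. A transition executes any
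non-empty set of the persuasions that are currently possible. Arisaka
\cite{Arisaka19} showed Turing-completeness of this dynamics in the following
sense. A two-counter Minsky machine \cite{Minsky67} with instruction set
$\mathcal{I}$ can be encoded so that each computation of $T$ steps is matched
by a run of $2T$ transitions with $|\mathcal{I}|+3$ visible arguments.

The converse fails for that encoding, because two conversions that are meant to
occur together may occur separately. Indeed, for deterministic machines it is
decidable whether the encoding reaches the halting argument
(Proposition~\ref{prop:old}). Arisaka and Ito \cite{ArisakaIto20} later
remarked on the lack of synchronisation in \APA{} and extended the formalism
with handshakes. We know of no stronger simulation result for \APA{} itself.

Here we keep the original semantics, and ask how few visible arguments and how
few transitions suffice for an encoding that is correct in both directions. Our
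encodings consist of finitely many rule schemes, as does the one in
\cite{Arisaka19}. Our lower bounds hold for the larger class of \emph{regular}
frameworks, those definable in the monadic second-order logic of $(\Nat,<)$.
\begin{itemize}
\item Two visible arguments simulate a two-counter machine exactly, without
attacks, and with one transition per step if the machine is deterministic
(Theorem~\ref{thm:two}). With one visible argument, reachability in regular
frameworks is decidable (Theorem~\ref{thm:one}).
\item For any number of counters, a halting computation with counters bounded
by $N$ is matched by an accepting run of $O(\log N)$ transitions, again without
attacks (Theorem~\ref{thm:fast}). This is logarithmic in $T$ plus the largest
input value. For some machines, no regular framework does better
(Theorem~\ref{thm:lower}).
\item For some machines, the product of the two resources is $\Omega(T)$ in
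every regular framework (Theorem~\ref{thm:lower}). With attacks and a fixed
reference set, we attain this trade-off within a factor $O(\log N)$
(Theorem~\ref{thm:fast}).
\item For space-constructible bounds that are at least linear, the number of
transitions in regular frameworks corresponds exactly to non-deterministic
Turing machine space (Theorem~\ref{thm:space}).
\end{itemize}

Several techniques come from elsewhere. The tag bits of Section~\ref{sec:two}
are those of Bloom's two-writer register \cite{Bloom88}. The modulo~3
synchronisation of Section~\ref{sec:fast} is from asynchronous cellular
automata \cite{Nakamura74,Nehaniv04}. Laying out time along a spatial axis is
used by Ozhigov \cite{Ozhigov99} to speed up non-deterministic cellular
automata, and Latteux and Simplot \cite{LatteuxSimplot97} relate locally
checked pictures to linear space. Theorem~\ref{thm:lower} is a crossing
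sequence argument in the manner of \cite{Hennie65}. Finally, a conversion
resembles a step of an immediate observation protocol. Blondin et al.\
\cite{Blondin26} show that such protocols, with a successor test on $n$ agents,
capture $\NSPACE(n)$. Space corresponds there to the number of agents, and here
to the number of transitions.

\section{Technical Backgrounds}
\textbf{Minsky machines.} Let $\Nat=\{0,1,\dots\}$ and $[k]=\{1,\dots,k\}$. A
$k$-counter machine $M$ has a finite set $Q$ of states, with initial state
$\qinit$ and halting state $\qend$, and a finite set $\mathcal{I}$ of
instructions. In state $q$, an instruction $(q,i,q',\epsilon)$ increments
counter $i$ and moves to $q'$. An instruction $(q,i,q',q'')$ moves to $q'$ if
counter $i$ is $0$, and otherwise decrements it and moves to $q''$. There is no
instruction for $\qend$, and at least one for every other state. If there is
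never more than one, $M$ is deterministic. We write $\Rightarrow$ for a step
between configurations $(q,\bc)\in Q\times\Nat^k$. The machine halts on
$\bn\in\Nat^k$ iff $(\qinit,\bn)\Rightarrow^*(\qend,\bc)$ for some $\bc$. For
$N\geq2$, such a computation is a \emph{$(T,N)$-computation} iff it has $T$
steps and no counter value in it, the input included, exceeds $N$.

\medskip\noindent
\textbf{Abstract Persuasion Argumentation.} A framework has a set $A$ of
arguments, attacks $R\subseteq A\times A$, and persuasions
$\Rp\subseteq A\times(A\cup\{\epsilon\})\times A$. A persuasion $(a,\alpha,a')$
has \emph{persuader} $a$ and \emph{result} $a'$. It is an inducement if
$\alpha=\epsilon$, and otherwise a conversion with \emph{target} $\alpha$. We
identify a state with its set $X\subseteq A$ of visible arguments. The
persuasion is \emph{possible} in $X$ with respect to a reference set
$E\subseteq A$ iff $a\in X$, $\alpha\in X\cup\{\epsilon\}$, and no member of
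$E\cap X$ attacks $a$. Let $\nve(\Gamma)$ and $\pve(\Gamma)$ be the sets of
targets and of results of $\Gamma\subseteq\Rp$. There is a transition
$X\hookrightarrow^E Y$ iff
\[
  Y=(X\setminus\nve(\Gamma))\cup\pve(\Gamma)
\]
for a non-empty set $\Gamma$ of persuasions possible in $X$ with respect to
$E$.\footnote{This agrees with clauses (2a)--(2c) of \cite{Arisaka19} and with
\cite{ArisakaIto20}. The formula for $\nve$ in \cite{Arisaka19} also asks the
result to be visible already, which we read as a misprint.} If $R=\emptyset$,
then $E$ plays no role. A \emph{run} is a sequence of states joined by
transitions. Its \emph{length} is the number of transitions, and its
\emph{width} is the supremum of the sizes of its states.

\medskip\noindent
\textbf{Finite presentations.} Resource bounds are only meaningful if $\Rp$ is
restricted, since otherwise a single argument could stand for an entire
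computation. We take $A=\Theta\times\Nat$ for a finite set $\Theta$ of
\emph{types}. We write $\theta(j)$ for the argument of type $\theta$ at
\emph{position} $j$, and omit the position for types used only at $0$. A
\emph{scheme} is an attack or a persuasion whose positions are constants or
expressions $z+c$, with $z$ a variable and $c\in\Nat$ a constant. It stands for
all its instances over $\Nat$. A framework is \emph{schematic} iff $R$ and
$\Rp$ are given by finitely many schemes. The encoding of \cite{Arisaka19} is
schematic.

By \emph{definable} we mean definable in the monadic second-order logic of
$(\Nat,<)$, where a set of arguments is a $\Theta$-indexed tuple of subsets of
$\Nat$. A framework is \emph{regular} iff $R$ and $\Rp$ are definable for each
choice of types, so schematic frameworks are regular. A regular framework is
taken together with a \emph{policy}: a definable relation saying which
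reference sets $E$ a run may use in a state $X$. Unless stated otherwise, all
are allowed.

An \emph{acceptor} is a regular framework with a policy, a finite set
$B\subseteq A$, distinct input types $\iota_1,\dots,\iota_d$, and a definable
family of final states. An \emph{accepting run} on $\bn\in\Nat^d$ is a finite
run from $B\cup\{\iota_1(n_1),\dots,\iota_d(n_d)\}$ to a final state, and $\bn$
is accepted iff there is one. Inputs are thus supplied as in \cite{Arisaka19}.

We use B\"uchi's theorem \cite{Buchi62}: every definable relation on subsets of
$\Nat$, read as a set of infinite words, is recognised by a non-deterministic
B\"uchi automaton, and the monadic second-order theory of $(\Nat,<)$ is
decidable.

\section{Encoding of Minsky Machines with Two Visible Arguments}\label{sec:two}
We first explain why a new encoding is needed. In \cite{Arisaka19}, the value
$n$ of counter $i$ is an argument $\sigma^i(n)$. To execute an instruction $x$,
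a permanently visible argument converts the argument for the current machine
state into an auxiliary argument $x^c$. Then $x^c$ converts $\sigma^i(n)$ into
$\sigma^i(n+1)$ for an increment, or into $\sigma^i(n-1)$ for a decrement with
$n>0$. Meanwhile $\sigma^i(n)$ converts $x^c$ into the argument for the state
that $x$ prescribes at value $n$. There are no other persuasions and no
attacks.

\begin{proposition}\label{prop:old}
Given a deterministic two-counter machine and an input, it is decidable whether
the argument for $\qend$ can become visible in the encoding of
\cite{Arisaka19}. For a fixed machine, the answer depends only on which inputs
are $0$.
\end{proposition}
\begin{proof}
By induction, a reachable state has one argument for each counter and one for a
machine state or an $x^c$, since each of these has at most one possible result.
While $x^c$ is visible, the counter may be converted repeatedly or not at all.
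So an increment takes $n$ to any $n'\geq n$. An instruction $(q,i,q',q'')$
leads from $n=0$ to $q'$ with value $0$. From $n>0$ it leads to $q''$ with any
value $n'\leq n$, or to $q'$ with value $0$. In all cases, the possible pairs
of next state and sign of the counter depend only on the sign of $n$. The
question is therefore one of reachability in a graph on $Q\times\{0,+\}^2$.
\qed
\end{proof}

Our remedy is to let one conversion update both the counter and the control.
Let $M$ have two counters. For each $q$, fix a list $p(q)$ of its instructions,
and let $P$ be the set of contiguous sublists of these lists. The types are
$\langle i,p,\beta\rangle$ with $i\in\{1,2\}$, $p\in P$ and $\beta\in\{0,1\}$.
The \emph{control} of two types $\theta_1=\langle1,p_1,\beta_1\rangle$ and
$\theta_2=\langle2,p_2,\beta_2\rangle$ is $p_1$ if $\beta_1\neq\beta_2$, and
$p_2$ otherwise. Relative to these two types, put
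\[
  \theta_1[p]=\langle1,p,1-\beta_2\rangle,\qquad
  \theta_2[p]=\langle2,p,\beta_1\rangle .
\]
Replacing just one $\theta_i$ by $\theta_i[p]$ makes $p$ the control. Let
$R=\emptyset$. For all such $\theta_1,\theta_2$, with control $p$, let $\Rp$
have the following schemes.
\begin{enumerate}
\item If $p$ is the single instruction $(q,i,q',\epsilon)$:
\[ (\theta_{3-i}(y),\ \theta_i(z),\ \theta_i[p(q')](z+1)). \]
\item If $p$ is the single instruction $(q,i,q',q'')$:
\begin{gather*}
 (\theta_{3-i}(y),\ \theta_i(0),\ \theta_i[p(q')](0)),\\
 (\theta_{3-i}(y),\ \theta_i(z+1),\ \theta_i[p(q'')](z)).
\end{gather*}
\item If $p$ is a one-element list $p'$ followed by a non-empty list $p''$:
\[ (\theta_2(y),\ \theta_1(z),\ \theta_1[p'](z)),\qquad
   (\theta_1(z),\ \theta_2(y),\ \theta_2[p''](y)). \]
\end{enumerate}
Call a state $\{\theta_1(n_1),\theta_2(n_2)\}$ a \emph{pair}. It
\emph{represents} $(q,n_1,n_2)$ iff its control is $p(q)$. The lists $p(q)$ are
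distinct, so a pair represents at most one configuration.

\begin{theorem}[Two visible arguments]\label{thm:two}
Every state reachable from a pair is a pair. Let $X$ represent $(q,n_1,n_2)$.
If $q=\qend$, then $X$ has no transition. Otherwise, every maximal run from $X$
returns to a representing pair within $|p(q)|$ transitions, and the
configurations represented at the first returns are exactly the successors of
$(q,n_1,n_2)$. If $M$ is deterministic, the maximal run from $X$ is unique and
makes one transition per step of $M$.
\end{theorem}
\begin{proof}
In a pair, only the schemes for its own two types can apply. We argue by cases
on its control $p$.
\begin{description}
\item[Case 1] $p$ is empty. No persuasion is possible.
\item[Case 2] $p$ is a single instruction. Exactly one conversion is possible.
It gives a pair representing the outcome of that instruction.
\item[Case 3] $p$ splits into $p'$ and $p''$ as in scheme 3. Exactly two
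conversions are possible. Their targets differ and they preserve positions. The
first alone gives a pair with control $p'$, and the second alone a pair with
control $p''$. Together they give a pair whose types carry $p'$ and $p''$, so
its control is again one of these, whatever the bits are.
\end{description}
Let $q\neq\qend$. Starting from $p(q)$, Case 3 occurs at most $|p(q)|-1$ times.
It produces non-empty proper sublists of $p(q)$, so the resulting pairs
represent nothing. It ends in a single instruction of $q$, and each instruction
of $q$ can be obtained. Case 2 then executes that instruction. \qed
\end{proof}

Take $\iota_i=\langle i,p(\qinit),0\rangle$ and $B=\emptyset$, and let the
pairs with empty control be final. This acceptor accepts exactly the inputs on
which $M$ halts.

\section{Encoding of Minsky Machines with Few Transitions}\label{sec:fast}
Let $M$ now have $k$ counters. We assign one configuration to each position,
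and let the argument at that position spell it out in binary, digit by digit.
All steps of $M$ can then be checked at the same time. The difficulty is that
the semantics allows an argument to stay idle for arbitrarily long, or to be
converted into several arguments at once.

\medskip\noindent
\textbf{Certificates.} The input is given by positions, so it must first be
loaded into counters. A \emph{record} is a triple $(\pi,D,\bc)$, where $\pi$ is
a state of $M$ or a subset of $[k]$, $D\subseteq[k]$, and $\bc\in\Nat^k$. It is
\emph{initial} iff $\pi=D$ and $\bc=\mathbf{0}$. A record $(\pi',D',\bc')$
\emph{follows} it iff one of the following holds.
\begin{itemize}
\item $\pi\subsetneq[k]$, $\pi'=\pi\cup D'$, $c'_i=c_i$ for $i\in\pi$, and
$c'_i=c_i+1$ for $i\notin\pi$.
\item $\pi=[k]$, $\pi'=\qinit$ and $\bc'=\bc$.
\item $\pi,\pi'\in Q$ and $(\pi,\bc)\Rightarrow(\pi',\bc')$.
\end{itemize}
A \emph{certificate} for $\bn$ is a sequence of records $(\pi_j,D_j,\bc_j)$,
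$0\leq j\leq m$, such that the first is initial, each later one follows its
predecessor, $\pi_m=\qend$, and $i\in D_j$ only if $n_i=j$.

\begin{lemma}\label{lem:cert}
If $\bn$ has a certificate, then $M$ halts on $\bn$. A $(T,N)$-computation on
$\bn$ gives a certificate with $m=T+\max_i n_i+1$ and counters at most $N$.
\end{lemma}
\begin{proof}
In a certificate, $\pi_j$ must become $[k]$ before it enters $Q$. Each $i$ can
join $\pi_j$ only at $j=n_i$, so counter $i$ is incremented exactly $n_i$ times
up to then. The next record has state $\qinit$ and counters $\bn$, and it
starts a halting computation. For the second claim, take
$D_j=\{i\mid n_i=j\}$. \qed
\end{proof}

A \emph{code} of $(\pi,D,\bc)$ is a word $(\pi,D)\,d_0\cdots d_{L-1}\,\#$ with
$d_r\in\{0,1\}^k$ and $\bc=\sum_r2^rd_r$. Let $\Sigma$ be the finite alphabet
of codes, and let $\bot\notin\Sigma$. There is a deterministic finite automaton
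$\mathcal{V}$ that reads two words $v,u$ of equal length in parallel and
accepts iff either $v\in\bot^*$ and $u$ codes an initial record, or both are
codes and the record of $u$ follows that of $v$. Indeed, the first letters
leave finitely many alternatives. Each is a conjunction of conditions $c_i=0$,
$c_i'=c_i$ or $c'_i=c_i\pm1$, and each condition can be checked with at most
one carry bit.

\medskip\noindent
\textbf{Cells.} We use an argument $\halt$, arguments $\coin_s$ for
$s\in\Sigma$, input types $\iota_1,\dots,\iota_k$, and finitely many \emph{cell
types}. A cell chooses letters $s_1,s_2,\dots$, and its \emph{count} $r$ is the
number chosen so far. Its type stores $r\bmod3$, the letters $s_1,s_{r-1},s_r$
where these exist, a state of $\mathcal{V}$, and its place in the program
below. The type is \emph{active} iff $s_1$ exists, and \emph{terminal} iff
$s_1$ has the form $(\qend,D)$. The type $\fresh$ has no letters, holds the
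initial state of $\mathcal{V}$, and is at line 1. At position $j$ the program
is as follows.
\begin{enumerate}
\item Observe some $\coin_s$. Increase $r$ by one and put $s_r=s$.
\item If $j=0$, feed $(\bot,s_r)$ to $\mathcal{V}$. Otherwise observe, at
position $j-1$, an active non-terminal cell with count congruent to $r$ or
$r+1$ modulo $3$. Let $s$ be its last letter in the first case, and its last
but one, which must exist, in the second. Feed $(s,s_r)$ to $\mathcal{V}$.
\item Unless terminal, observe at position $j+1$ a cell with count congruent to
$r$ or $r+1$ modulo $3$. Then go to line 1 if $s_r\neq\#$, and to line 4 if
$s_r=\#$ and $\mathcal{V}$ accepts. Otherwise make no further move.
\item With $s_1=(\pi,D)$, observe $\iota_i(j)$ for each $i\in D$, in increasing
order.
\item Become $\halt$.
\end{enumerate}
Each line is one move, except that line 4 consists of $|D|$ moves. A move is a
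conversion whose target is the cell argument $\theta(j)$. Its result is
$\theta'(j)$ for the updated type $\theta'$, or $\halt$ in line 5. Its
persuader is the observed argument, or $\theta(j)$ itself if nothing is
observed. Finitely many schemes describe all moves. For example, those of line
2 have the forms $(\theta(0),\theta(0),\theta'(0))$ and
$(\eta(z),\theta(z+1),\theta'(z+1))$.

Let $s\mapsto s^+$ run through $\Sigma$ in a single cycle. For all
$s\in\Sigma$, $i\in[k]$ and terminal $\theta$, add the schemes
\[
 (\coin_s,\coin_s,\coin_{s^+}),\quad
 (\theta(z),\coin_s,\halt),\quad
 (\iota_i(z),\iota_i(z),\halt).
\]
The only final state is $\{\halt\}$, so every other argument has to disappear.
We obtain two schematic acceptors, which differ in how they create cells.
\begin{description}
\item[$\mathfrak{A}_1$:] $B=\{\start,\coin_\#\}$ and $R=\emptyset$. We add the
scheme $(\start,\start,\fresh(z))$. All persuasions are conversions.
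\item[$\mathfrak{A}_2$:] $B=\{\coin_\#\}$, and the policy is $E=A$. We add the
schemes $(\coin_s,\epsilon,\seed(z))$ and $(\seed(z),\seed(z),\fresh(z))$. The
attackers of $\seed(j)$ are all cell arguments at $j$ and all active ones at
$j\pm1$. There are no other attacks.
\end{description}

\begin{lemma}\label{lem:unique}
In a run of $\mathfrak{A}_1$ or $\mathfrak{A}_2$ on any input, each state has
at most one coin and at most one cell argument per position. No transition
creates a cell at a position that, in its source state, holds a cell or is
adjacent to an active cell.
\end{lemma}
\begin{proof}
In $\mathfrak{A}_1$, the first transition that creates cells removes $\start$
for good, and this gives the second claim. In $\mathfrak{A}_2$ the attacks give
it. The first claim follows by induction. A coin has only one possible result
that is a coin. The type and position of a cell argument determine where its
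persuader is found: it is the coin, the cell at one specified position, or one
specified input argument. There is at most one such persuader, and it
determines the result. \qed
\end{proof}

We can therefore follow each cell through a run, from its creation until it
becomes $\halt$. Its \emph{word} is the sequence of all letters it chooses. In
$\mathfrak{A}_2$, several cells may occupy a position one after another.

\begin{lemma}\label{lem:read}
Suppose that a cell $C$ at position $j>0$ reaches line 5. Then the word it
reads in line 2 is the word of a cell $C'$ at position $j-1$.
\end{lemma}
\begin{proof}
A cell observes its neighbours only while it is active, and during that period
no cell is created next to it. Hence $C$ always observes the same cell $C'$ in
line 2. At the first such observation $C'$ is active and $C$ is present. So,
for the same reason, $C$ is the only cell that $C'$ can observe in line 3. As
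$C'$ is not terminal, it cannot skip that observation.

Let the count of a cell be $0$ before its creation and remain unchanged after
its removal. We show by induction on time that the counts of $C$ and $C'$
differ by at most one. Suppose that one of them raises its count from $r$ to
$r+1$. It suffices to show that the other already has count at least $r$, which
is trivial for $r=0$. If $r\geq1$, the former has earlier, at count $r$,
observed the latter with count congruent to $r$ or $r+1$. By the induction
hypothesis that count lay in $\{r-1,r,r+1\}$, so it was $r$ or $r+1$. Counts
never decrease, and the claim follows.

Thus, when $C$ executes line 2 at count $r$, the count of $C'$ is $r$ or $r+1$,
and $C$ reads the $r$-th letter of $C'$. So $C$ reads a prefix of the word of
$C'$. Since $\mathcal{V}$ accepts, this prefix ends in $\#$, and $C'$ chooses
no letter after $\#$. \qed
\end{proof}

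\begin{theorem}[Logarithmically many transitions]\label{thm:fast}
Both $\mathfrak{A}_1$ and $\mathfrak{A}_2$ accept exactly the inputs on which
$M$ halts. Suppose that $M$ has a $(T,N)$-computation on $\bn$, and put
$m=T+\max_i n_i+1$. Then, with constants depending only on $M$:
\begin{enumerate}
\item the attack-free acceptor $\mathfrak{A}_1$ has an accepting run on $\bn$
of length $O(\log N)$ and width $O(m)$;
\item for every integer $b\geq1$, the acceptor $\mathfrak{A}_2$, with reference
set $A$, has one of length $O(b+\log N)$ and width $O((m/b+1)\log N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider any accepting run. Its last state has no coin, so some cell was
terminal. Its last state has no cell argument either, so every cell reached
line 5. Starting from a terminal cell, apply Lemma~\ref{lem:read} repeatedly
down to position $0$. As $\mathcal{V}$ accepted in each of these cells, their
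words code a sequence of records in which the first is initial, each later one
follows its predecessor, and the last has state $\qend$. Line 4 ensures that
$i\in D_j$ only if $n_i=j$. This is a certificate, so $M$ halts by
Lemma~\ref{lem:cert}.

Conversely, take the certificate given by Lemma~\ref{lem:cert}, and code its
records by words $u_0,\dots,u_m$ of length $K=\lceil\log_2(N+1)\rceil+2$. Only
$u_m$ begins with state $\qend$. Choose delays $h(0),\dots,h(m)$ as follows.
For $\mathfrak{A}_1$, let $h=0$. For $\mathfrak{A}_2$, let $h(j)$ be the
distance from $j$ to the nearest multiple of $2b$. In both cases adjacent
delays differ by at most one. We build a run from slots $\tau=0,1,\dots$, each
with four phases. Within a phase, all cells concerned move simultaneously, and
transitions with nothing to execute are omitted.
\begin{description}
\item[Phase 1] Create a cell at each $j\leq m$ with $\tau=h(j)$. This takes at
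most two transitions.
\item[Phase 2] Turn the coin through a full cycle, in $|\Sigma|$ transitions.
Each cell $j$ with $\tau=h(j)+2r$, $1\leq r\leq K$, executes line 1 when the
coin shows the $r$-th letter of $u_j$.
\item[Phase 3] Each cell $j$ with $\tau=h(j)+2r+1$, $1\leq r\leq K$, executes
lines 2 and 3. This takes two transitions.
\item[Phase 4] Each cell $j$ with $\tau=h(j)+2K+3$ executes lines 4 and 5,
except that cell $m$ postpones line 5. This takes at most $k+1$ transitions.
\end{description}

We check that these moves are possible. Let $j'\leq m$ be adjacent to $j$. Cell
$j'$ becomes active in slot $h(j')+2>h(j)$, so it does not obstruct the
creation of cell $j$. For $\tau=h(j)+2r+1$ with $1\leq r\leq K$, we have
\[
  h(j')+2r\ \leq\ \tau\ \leq\ h(j')+2r+2\ <\ h(j')+2K+3 .
\]
So in Phase 3 of that slot, cell $j'$ is present and has count $r$ or $r+1$.
Hence the observations succeed, cell $j$ reads $u_{j-1}$ (or $\bot^K$ if
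$j=0$), and $\mathcal{V}$ accepts. The input arguments needed in line 4 are
still visible. After slot $\max h+2K+3$, one more transition gives $\{\halt\}$:
cell $m$ converts the coin and itself, and the input arguments convert
themselves.

The length is $O(\max h+K)$, as required. In $\mathfrak{A}_1$ the width is at
most $m+k+3$. In $\mathfrak{A}_2$, position $j$ holds a seed or a cell in slot
$\tau$ only if $j=m$ or $\tau-2K-3\leq h(j)\leq\tau$. Each value of $h$ is
taken at most $m/b+2$ times, so the width is $O((m/b+1)K)$. \qed
\end{proof}

One can always take $N\leq m+1$, so $\mathfrak{A}_1$ needs only $O(\log m)$
transitions.

\section{Limits of Encodings into \APA}
We now consider arbitrary regular frameworks. They may have attacks,
inducements and infinite states.

\begin{lemma}\label{lem:mso}
The transition relation of a regular framework under its policy is definable,
and a defining formula can be computed.
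\end{lemma}
\begin{proof}
We must avoid quantifying over the set $\Gamma$ of triples. For
$X^-,X^+\subseteq A$, let $\Gamma^*$ consist of all persuasions $(a,\alpha,a')$
that are possible in $X$ with respect to $E$ and satisfy
$\alpha\in X^-\cup\{\epsilon\}$ and $a'\in X^+$. Then $X\hookrightarrow^EY$ iff
there are $X^-$ and $X^+\neq\emptyset$ with
\[
 \nve(\Gamma^*)=X^-,\qquad \pve(\Gamma^*)=X^+,\qquad
 Y=(X\setminus X^-)\cup X^+ .
\]
Indeed, if these hold, then $\Gamma^*$ witnesses the transition. If $\Gamma$
witnesses it, take $X^-=\nve(\Gamma)$ and $X^+=\pve(\Gamma)$. Then
$\Gamma\subseteq\Gamma^*$, and the equations follow. They are definable
conditions, and it remains to quantify over the $E$ allowed by the policy. \qed
\end{proof}

\begin{theorem}[One visible argument]\label{thm:one}
Given a regular framework with a policy, a definable family of final states and
an argument $a$, it is decidable whether a run of width $1$ leads from $\{a\}$
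to a final state.
\end{theorem}
\begin{proof}
No transition leads to the empty state. Call $Z\subseteq A$ closed iff
$a''\in Z$ whenever $a'\in Z$ and there is a transition from $\{a'\}$ to
$\{a''\}$. The required run exists iff every closed set containing $a$ contains
some $a'$ with $\{a'\}$ final. By Lemma~\ref{lem:mso} this is a monadic
second-order sentence, and B\"uchi's theorem applies. \qed
\end{proof}

Hence no computable encoding of two-counter machines and their inputs into
regular frameworks captures halting with one visible argument.

To bound length, we read runs position by position. Fix an acceptor. Let
$\widehat{\bn}$ be the infinite word whose letter at position $j$ is
$\{i\mid n_i=j\}$, and view states as infinite words over $2^\Theta$. By
Lemma~\ref{lem:mso} there are three B\"uchi automata:
$\mathcal{B}_{\mathrm{in}}$ for the pairs $(\widehat{\bn},X)$ with $X$ the
initial state for $\bn$; $\mathcal{B}_{\mathrm{tr}}$ for the transitions
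$(X,Y)$; and $\mathcal{B}_{\mathrm{fin}}$ for the final states.

Define a B\"uchi automaton $\mathcal{B}_t$ as follows. While reading
$\widehat{\bn}$, it guesses the letters of states $X_0,\dots,X_t$. It runs
$\mathcal{B}_{\mathrm{in}}$ on $(\widehat{\bn},X_0)$, a copy of
$\mathcal{B}_{\mathrm{tr}}$ on each $(X_{r-1},X_r)$, and
$\mathcal{B}_{\mathrm{fin}}$ on $X_t$. The usual cyclic pointer combines the
$t+2$ acceptance conditions. Then $\mathcal{B}_t$ accepts $\widehat{\bn}$ iff
$\bn$ has an accepting run of length $t$. Its states have $O(t+1)$ bits, and
its transitions and accepting states can be recognised in space $O(t+1)$,
uniformly in $t$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that an acceptor accepts a set $S\subseteq\Nat$ containing no infinite
arithmetic progression. There is a constant $\kappa$ such that every accepting
run on $n$, of length $t$ and width $w$, satisfies
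\[
  n\leq\kappa^{t+1}\qquad\text{and}\qquad n\leq\kappa\,(t+1)\,w .
\]
\end{theorem}
\begin{proof}
The first $n$ letters of $\widehat{n}$ are $\emptyset$. If $n$ exceeds the
number of states of $\mathcal{B}_t$, an accepting path repeats a state on this
prefix. Iterating the loop puts an infinite arithmetic progression into $S$.
This proves the first bound.

For each of $\mathcal{B}_{\mathrm{in}}$, $\mathcal{B}_{\mathrm{tr}}$ and
$\mathcal{B}_{\mathrm{fin}}$, let $G$ be the Boolean transition matrix of the
letter whose components are all empty. Boolean matrices of a given size form a
finite monoid, so some $g\geq1$ satisfies $G^g=G^{2g}$ for all three. Suppose
that $g$ consecutive positions below $n$ hold no visible argument at any time
in the run. For any $e\geq1$, insert $eg$ further empty positions there, in
$\widehat{n}$ and in every state. All three automata still accept their
respective words, so $n+eg\in S$ for all $e$, a contradiction. At most $(t+1)w$
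positions ever hold a visible argument. Hence
$\lfloor n/g\rfloor\leq(t+1)w$, which gives the second bound. \qed
\end{proof}

The powers of $2$ form such a set. By repeated halving, a deterministic
two-counter machine halts on $(n,0)$ iff $n$ is a power of $2$, and for
$n\geq2$ it then has $T=\Theta(n)$ and $N=n$. Every acceptor for this machine,
with the second input argument placed in $B$, therefore needs length
$\Omega(\log N)$, and length times width $\Omega(T)$. So, in the worst case and
up to constant factors, the length in Theorem~\ref{thm:fast}(1) is optimal, and
that in Theorem~\ref{thm:two} is optimal for bounded width. For
$\log N\leq b\leq m$, the width in Theorem~\ref{thm:fast}(2) is within a factor
$O(\log N)$ of the optimum. We leave open whether this factor can be removed,
and whether the trade-off can be attained without attacks.

Finally, let $\ell$ be the length of $\bn$ in binary. Let $\NSPACE(f)$ consist
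of the sets accepted from binary input by non-deterministic Turing machines in
space $O(f(\ell))$.

\begin{theorem}[Transitions and space]\label{thm:space}
Let $f$ be space-constructible with $f(\ell)\geq\ell$. For $S\subseteq\Nat^d$,
the following are equivalent.
\begin{enumerate}
\item $S\in\NSPACE(f)$.
\item Some acceptor accepts exactly $S$ and has an accepting run of length
$O(f(\ell))$ on every $\bn\in S$.
\item The same holds for a schematic acceptor without attacks or inducements.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 1. We use the standard simulation of a tape by counters
\cite{FischerMeyerRosenberg68,Minsky67}. The input bits are extracted by
halving, and the two sides of each tape are stored as numbers in a fixed base.
Head moves become multiplications and divisions by constants, done with
auxiliary counters. This gives a Minsky machine that halts on
$(\bn,0,\dots,0)$ iff $\bn\in S$, with counters at most $2^{O(f(\ell))}$. Apply
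Theorem~\ref{thm:fast}(1), and put the input arguments of the additional
counters into $B$. This gives 3, which trivially implies 2.

Assume 2. A Turing machine guesses $t$ within the bound $O(f(\ell))$. It
follows a path of $\mathcal{B}_t$ on $\widehat{\bn}$, keeping the position in
binary until it has passed $\max_i n_i$. All later letters are $\emptyset$. It
then guesses a path to an accepting state and a non-empty loop on that state,
both labelled by $\emptyset$ only. This needs space $O(t+\ell)$, and succeeds
for some $t$ iff $\bn\in S$. So 1 holds. \qed
\end{proof}

By Savitch's theorem \cite{Savitch70}, acceptors with polynomially many
transitions thus accept exactly the sets in PSPACE.

\medskip\noindent
\textbf{Conclusion.} Attack-free schematic \APA{} captures the halting of
two-counter machines with two visible arguments, or alternatively with a number
of transitions logarithmic in the counter values. Among regular frameworks,
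each bound is optimal in the worst case, and the two cannot in general be met
together.

\end{document}
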